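# Sharp time regularity for moment constrained unbalanced optimal transport on the ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path constrained unbalanced optimal transport minimizes the Wasserstein–Fisher–Rao energy over paths of measures subject to time-dependent affine constraints. A minimizer is known to exist once some admissible path has finite energy. We study when such a path exists if the constraint prescribes all moments of degree at most $k$, with values that are realizable at each time in a neighborhood of $[0,1]$. On the unit ball of $\mathbb R^n$ we determine, for every $n$ and $k$, how much regularity in time guarantees a finite energy path between all compatible endpoints. If $k\le1$ or $(n,k)=(1,2)$, then $C^{1,1}$ suffices and no $C^{1,\alpha}$ with $\alpha<1$ does. If $n=1$ and $k\ge3$, or $n\ge2$ and $k=2$, then a Denjoy–Carleman class suffices exactly when it is quasianalytic. In all other cases, even constraints that are affine in time can fail. In all but at most fifteen of these last cases, we also construct a constraint, quadratic in time, that admits no finite energy path for any endpoints.

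## 1. Introduction

**Background:** The Wasserstein–Fisher–Rao (WFR) distance [CPSV18, KMV16, LMS18] compares two positive measures through the least energy of a path along which mass may move, appear and disappear. Bauer, Charon, Needham and Nishino [BCNN24] introduced a version of this problem in which the path must also satisfy $\int H\,d\rho_t=F(t)$ at intermediate times. For continuous $H$ and integrable $F$, they proved that a minimal energy path exists whenever a finite energy path does [BCNN24, Theorem 4.3]. They left open the general question of when a finite energy path exists.

**Central Goal:** We determine how far the existence results for finite energy paths can be extended to constraints on polynomial moments. We construct examples in which every value $F(t)$ is realized by a measure but no finite energy path exists. We then prove matching existence theorems on the ball.

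**Motivation:** Prescribed moments and covariance structures are among the applications proposed in [BCNN24], but the time-dependent results of that paper do not reach them. Its Theorem 4.6 treats $F=0$, with endpoints that satisfy the constraint at almost every time. Its Theorem 4.7 treats a single constraint with $H>0$, under the condition $\int (F')^2/F<\infty$. The later paper [NBNC25, Theorem 3.6] settles all stationary constraints on the measure, and restricts its feasibility results to the stationary case.

For the total mass, Glaeser's inequality [Gla63] shows that $\int (F')^2/F$ is finite as soon as $F$ is nonnegative and $C^{1,1}$ near $[0,1]$. One might therefore expect that, for any fixed number of moments, realizability at each time and enough derivatives in time produce a finite energy path. This is already false for the mean and covariance of a probability measure on a disc.

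Our arguments use several classical ideas. Smooth curves of symmetric matrices need not have continuous eigenvectors, while analytic curves have analytic ones [Rel37]; see [AKLM98, KMR11] for extensions, including to quasianalytic classes. We carry this dichotomy over to moments using Jacobi matrices [GW69] and a random sign argument familiar from the S-lemma [BN01]; see also [SZ03]. Our quadratic example uses a Cayley–Bacharach relation on a grid, as in Hilbert's construction of nonnegative polynomials that are not sums of squares [Rez07, Ble12]. The differential of the map from atoms to moments, whose degeneracy drives our affine and quadratic examples, was studied in [dDS18].

**Mathematical Model:** Let $\Omega\subset\mathbb R^n$ be a compact convex set with nonempty interior and $C^1$ boundary, and let $B^n$ be the closed unit ball. Fix $\delta>0$ and put $H(x)=(x^\alpha)_{|\alpha|\le k}$. We consider the energy
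$$
\frac12\int_0^1\!\!\int_\Omega\big(|v|^2+\delta^2g^2\big)\,d\rho_t\,dt
\quad\text{subject to}\quad
\partial_t\rho+\nabla\cdot(v\rho)=g\rho,\qquad \int_\Omega H\,d\rho_t=F(t).
\tag{1}
$$

We call a continuous $F$ a **moment curve** if $F(t)$ is the moment vector of a positive measure on $\Omega$ for every $t$ in an open interval containing $[0,1]$. The open interval excludes a trivial endpoint effect: the mass constraint $F(t)=t$ has infinite energy.

A class of functions is **sufficient** if, for every moment curve $F$ in the class, any two measures with moments $F(0)$ and $F(1)$ are joined by a finite energy path. A moment curve is **obstructed** if it admits no finite energy path for any choice of endpoints.

**Main Contributions:** Our first result covers every dimension and every degree.

**Theorem (Classification on the ball; Theorem 4.5).** *Let $\Omega=B^n$.*

1. *If $k\le1$ or $(n,k)=(1,2)$, then $C^{1,1}$ is sufficient, and $\bigcap_{\alpha<1}C^{1,\alpha}$ contains an obstructed curve.*
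2. *If $n=1$ and $k\ge3$, or $n\ge2$ and $k=2$, then every quasianalytic Denjoy–Carleman class is sufficient, and every other Denjoy–Carleman class contains an obstructed curve.*
3. *If $n\ge2$ and $k\ge3$, then the class of affine functions of $t$ is not sufficient.*

In the second case, real analyticity thus guarantees a minimizer, while $C^\infty$ regularity and Gevrey regularity of order greater than one do not. The existence statements put no condition on how $F$ meets the boundary of the set of realizable moments.

The affine example in the third case depends on the choice of $\rho_0$. Our second result removes this dependence in almost all cases.

**Theorem (Quadratic obstructions; Theorem 3.5).** *Let $n\ge2$ and $k\ge3$. Suppose that $k<(n+1)(\lfloor k/2\rfloor-1)$, or that $k=3$, $n\ge9$ and $\Omega=B^n$. Then there is an obstructed moment curve that is a polynomial of degree two in $t$.*

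On the ball this covers all but fifteen of the pairs with $n\ge2$ and $k\ge3$. The degree two is optimal, because affine moment curves are never obstructed.

Finally, the existence theorem for $k=2$ does not survive a perturbation of the domain.

**Theorem (Perturbations of the ball; Theorem 3.7).** *For $n\ge2$ there are smooth strictly convex domains, arbitrarily $C^\infty$-close to $B^n$, that carry an obstructed polynomial moment curve for every $k\ge2$.*

**Future Directions:** We do not decide whether obstructed polynomial curves exist on the ball for the fifteen pairs listed in Remark 3.6. It would also be interesting to describe the domains on which analytic constraints of degree two are sufficient.

## 2. Preliminaries

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$. We regard moment vectors as linear functionals on $\mathcal P_k$, so that $\langle H(x),P\rangle=P(x)$. A finite positive measure $\sigma$ on $\Omega$ **represents** $L$ if $\int H\,d\sigma=L$.

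The representable functionals form a convex cone $K=K_k(\Omega)$ with nonempty interior. By the supporting hyperplane theorem, $L\in K$ is interior if and only if $\langle L,P\rangle>0$ for every nonzero $P\in\mathcal P_k$ that is nonnegative on $\Omega$.

Invertible affine changes of variables preserve $\mathcal P_k$ and the finiteness of the energy. For $n=1$ we therefore work on $\Omega=[0,1]$.

### 2.1. Finite energy paths

The following is the notion used in [BCNN24], written in terms of a velocity and a growth rate.

**Definition 2.1 (Finite energy path).** A **finite energy path** from $\rho_0$ to $\rho_1$ is a finite positive measure $\rho=dt\otimes\rho_t$ on $[0,1]\times\Omega$, together with Borel fields $v$ and $g$, such that:

- $\rho_t$ represents $F(t)$ for almost every $t$;
- the function $E(t):=\int_\Omega(|v|^2+\delta^2g^2)\,d\rho_t$ is integrable;
- for every $\phi\in C^1([0,1]\times\Omega)$,
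$$
\int(\partial_t\phi+\nabla\phi\cdot v+\phi g)\,d\rho=\int\phi(1,\cdot)\,d\rho_1-\int\phi(0,\cdot)\,d\rho_0 .
$$

We always use the weakly continuous representative of $t\mapsto\rho_t$, which takes the given values at $t=0,1$; see [BF20]. Since $F$ is continuous, the constraint then holds for every $t$.

For $\psi\in C^1(\Omega)$, testing with products $u(t)\psi(x)$ shows that $t\mapsto\int\psi\,d\rho_t$ is absolutely continuous, with derivative $\int(\nabla\psi\cdot v+\psi g)\,d\rho_t$. By Cauchy–Schwarz,
$$
\Big|\frac{d}{dt}\int\psi\,d\rho_t\Big|^2\le E(t)\int\big(|\nabla\psi|^2+\delta^{-2}\psi^2\big)\,d\rho_t
\qquad\text{for a.e. }t.
\tag{2}
$$
All our lower bounds come from this inequality.

**Lemma 2.2 (Two atoms).** *Suppose that on some time interval a finite energy path has the form $\rho_t=(1-w(t))\delta_a+w(t)\delta_{b(t)}$, where $w>0$, $b$ is continuous and $b(t)\ne a$. Then $E\ge\delta^2(w')^2/w$ almost everywhere on that interval.*

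*Proof.* Near a given time $t_1$, apply (2) with $\psi$ equal to $1$ near $b(t_1)$ and to $0$ near $a$. ∎

**Lemma 2.3 (Mass leaves a set slowly).** *Consider a finite energy path and a time $t_0\in[0,1]$.*

*(a) Let $\psi\in C^1(\Omega)$ be nonnegative, with $|\nabla\psi|^2+\delta^{-2}\psi^2\le C\psi$ on the support of every $\rho_t$. If $\int\psi\,d\rho_{t_0}=0$, then*
$$
\int\psi\,d\rho_t\le\frac C4\,|t-t_0|\,\Big|\int_{t_0}^tE\Big| .
$$

*(b) If $\rho_{t_0}$ is supported in a nonempty finite set $Z$, then $\int\operatorname{dist}(x,Z)^2\,d\rho_t=o(|t-t_0|)$ as $t\to t_0$.*

*Proof.* Put $a(t)=\int\psi\,d\rho_t$. By (2), $|(\sqrt{a+\eta})'|\le\frac12\sqrt{CE}$ for every $\eta>0$. Integrating, letting $\eta\to0$ and using Cauchy–Schwarz gives (a).

For (b), take $\psi=\prod_{z\in Z}|x-z|^2$. Its square root is Lipschitz on $\Omega$, so (a) applies. Moreover, $\operatorname{dist}(\cdot,Z)^2$ is bounded by a multiple of $\psi$. ∎

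### 2.2. Particle lifts

To construct paths we use the cone description of the WFR energy [LMS18]. Let
$$
\widehat\Omega=\{(r,rx):r\in\mathbb R,\ x\in\Omega\}\subset\mathbb R^{n+1}.
$$
To $z=(r,rx)$ we associate the measure $[z]=r^2\delta_x$. Note that $r$ may be negative.

**Definition 2.4 (Particle lift).** A **particle lift** of $F$ on an interval consists of a finite measure space $(\Theta,\pi)$ and a measurable family of uniformly bounded, uniformly Lipschitz curves $z_\theta$ in $\widehat\Omega$, such that
$$
\rho_t=\int_\Theta[z_\theta(t)]\,d\pi(\theta)
$$
represents $F(t)$ for every $t$ in the interval. The lift **passes through** $\sigma$ at $t_0$ if $\rho_{t_0}=\sigma$.

**Lemma 2.5 (Gluing).** *A particle lift on $[0,1]$ defines a finite energy path. Suppose that, for each $t_0\in[0,1]$ and each $\sigma$ representing $F(t_0)$, there is a particle lift near $t_0$ passing through $\sigma$. Then any two measures representing $F(0)$ and $F(1)$ are joined by a finite energy path.*

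*Proof.* Let $z=(r,rx)$ be one of the curves. Where $z\ne0$, both $\dot r$ and $r\dot x=\frac d{dt}(rx)-\dot rx$ are bounded. For a test function $\phi$, the function $r^2\phi(t,x)$ therefore has the bounded derivative
$$
r^2\partial_t\phi+r^2\dot x\cdot\nabla\phi+2r\dot r\phi
$$
almost everywhere on $\{z\neq0\}$. At zeros of $z$ it vanishes to second order. Hence it is Lipschitz.

Integrating over $\Theta$ gives the continuity equation, with momentum $\int r^2\dot x\,\delta_x\,d\pi$ and source $\int2r\dot r\,\delta_x\,d\pi$. The integrands are taken to be zero where $z=0$. By Jensen's inequality,
$$
E(t)\le\int_\Theta\big(|r\dot x|^2+4\delta^2\dot r^2\big)\,d\pi,
$$
which is bounded.

For the second claim, cover $[0,1]$ by finitely many intervals $I_0,\dots,I_N$ carrying lifts $z^j$. Let $z^0$ pass through $\rho_0$ at time $0$ and $z^N$ through $\rho_1$ at time $1$. Choose smooth $\chi_j$ supported in $I_j$, with $\sum\chi_j^2=1$ on $[0,1]$ and $\chi_0(0)=\chi_N(1)=1$. The curves $\chi_jz^j_\theta$, indexed by the disjoint union of the measure spaces, form a particle lift with the required endpoints. ∎

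### 2.3. Denjoy–Carleman classes

**Definition 2.6 (Denjoy–Carleman class).** Let $(N_j)$ be a nondecreasing, logarithmically convex sequence with $N_0=1$ and $\sup_{j\ge1}(N_{j+1}/N_j)^{1/j}<\infty$. The associated **Denjoy–Carleman class** $\mathcal C$ consists of the smooth functions that satisfy, on each compact interval of their domain, bounds $|f^{(j)}|\le C^{j+1}j!\,N_j$ for all $j$. The class is **quasianalytic** if no nonzero germ in it has vanishing Taylor series.

The choice $N_j=1$ gives the real analytic functions. The choices $N_j=(j!)^{a}$ with $a>0$ give the Gevrey classes, which are not quasianalytic.

We use the following standard facts [BM04, Thi08]. The class $\mathcal C$ is an algebra containing the analytic functions. It is closed under primitives and under composition with analytic functions of several variables. If $f\in\mathcal C$ and $f(0)=0$, then $f/t\in\mathcal C$. If $\mathcal C$ is not quasianalytic, it contains a nonzero function with compact support.

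Part (c) of the next lemma is the quasianalytic form of Rellich's theorem [Rel37, KMR11]. We include its short proof.

**Lemma 2.7.** *Let $\mathcal O$ be the ring of germs at $t=0$ of a quasianalytic Denjoy–Carleman class.*

*(a) Every nonnegative element of $\mathcal O$ is a square in $\mathcal O$.*

*(b) An element of the fraction field of $\mathcal O$ that is bounded for small $t\ne0$ lies in $\mathcal O$.*

*(c) Every symmetric matrix over $\mathcal O$ is diagonalized by an orthogonal matrix over $\mathcal O$.*

*Proof.* Every nonzero germ has the form $t^au$ with $u\in\mathcal O$ and $u(0)\ne0$. For a nonnegative germ, $a$ is even and $u(0)>0$, which gives (a). Comparing exponents gives (b).

We prove (c) by induction on the size of the matrix $T$, which we may assume is not scalar. Subtract a scalar matrix to make $T$ traceless, and divide by the largest possible power of $t$. Then $T(0)$ has at least two distinct eigenvalues.

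The spectral projections onto the corresponding clusters of eigenvalues are analytic functions of the entries, so they have entries in $\mathcal O$. Apply them to an orthonormal eigenbasis of $T(0)$ and orthonormalize. In the resulting basis, $T$ is block diagonal with smaller blocks. ∎

## 3. Non-existence of finite energy paths

### 3.1. Hölder and non-quasianalytic constraints

We begin with the obstruction that is already present for the total mass.

**Proposition 3.1 (Failure below $C^{1,1}$).** *For every $\Omega$ and $k$, there is an obstructed moment curve in $\bigcap_{\alpha<1}C^{1,\alpha}$.*

*Proof.* Choose disjoint intervals $[t_j,t_j+l_j]\subset[0,1]$ for $j\ge2$, where $l_j=c/(j\log^2j)$ and $c$ is small. Fix a nonzero $\beta\in C_c^\infty((0,1))$ and put
$$
m(t)=\sum_{j\ge2}(\log j)\,l_j^2\,\beta\big((t-t_j)/l_j\big)^2 .
$$
The summands have disjoint supports and $C^{1,\alpha}$ norms of order $l_j^{1-\alpha}\log j$, which tends to zero. Thus $m\in C^{1,\alpha}$ for all $\alpha<1$.

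Let $F=mH(x_0)$ with $x_0\in\Omega$. For any finite energy path, (2) with $\psi=1$ would give
$$
\delta^{-2}\int_0^1E\ge\int_{\{m>0\}}\frac{(m')^2}{m}=4\|\beta'\|_{L^2}^2\sum_jl_j\log j=\infty. \qquad ∎
$$

With more moments there is a second obstruction. Two very close atoms can exchange mass with almost no effect on the moments. If the moments force the measure to stay on these atoms, the cost of the exchange does not decrease with their distance.

**Theorem 3.2 (Failure in non-quasianalytic classes).** *Let $\Omega=B^n$, and suppose that $n=1$ and $k\ge3$, or that $n\ge2$ and $k\ge2$. Every non-quasianalytic Denjoy–Carleman class $\mathcal C$ contains an obstructed moment curve of total mass one.*

*Proof.* Take a nonzero $f\in\mathcal C$ with compact support. After translating and scaling, assume that $\min\operatorname{supp}f=\frac12$ and $\int f^2<1$. Then
$$
\varepsilon(t)=\int_{-\infty}^tf^2
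$$
belongs to $\mathcal C$, vanishes for $t\le\frac12$, and lies in $(0,1)$ for $t>\frac12$.

If $n=1$, work on $[0,1]$ and let $\gamma(u)=u$. If $n\ge2$, let $\gamma(u)=(\cos u,\sin u,0,\dots,0)$. With $s=t-\frac12\in(-1,1)$, define
$$
\sigma_t=(1-s)\,\delta_{\gamma(0)}+s\,\delta_{\gamma(\varepsilon(t))},\qquad F(t)=\int H\,d\sigma_t .
$$
For $s\le0$ the two atoms coincide. Hence $\sigma_t$ is always a probability measure, and $F$ is a moment curve of class $\mathcal C$.

We claim that for $s>0$ no other measure represents $F(t)$. If $n=1$, the polynomial $x(x-\varepsilon(t))^2$ is nonnegative on $[0,1]$ and has integral zero. If $n\ge2$, the same holds on $B^n$ for $1-|x|^2$ and for the squared distance to the line through the two atoms. In both cases every representing measure is supported on the two atoms. The moments of degree at most one then determine the weights.

A finite energy path must therefore equal $\sigma_t$ for $t>\frac12$. Lemma 2.2 gives $E(t)\ge\delta^2/(t-\frac12)$, which is not integrable. ∎

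**Remark 3.3 (No a priori bound).** For $n=1$ and $k\ge3$, the minimal energy is not locally bounded even among polynomial constraints of fixed degree. For small $\eta>0$ and $s=t-\frac12$, consider
$$
(1-w)\,\delta_0+w\,\delta_{\eta^2+s^2},\qquad w=\frac{\eta^2}{\eta^2+s^2}.
$$
The moment of order $j\ge1$ is $\eta^2(\eta^2+s^2)^{j-1}$. These moment curves have degree $2k-2$ and converge to a constant curve as $\eta\to0$. The representing measures are unique, as above. By Lemma 2.2, the energy is at least
$$
\frac{\delta^2}2\int_{-1/2}^{1/2}\frac{4\eta^2s^2}{(\eta^2+s^2)^3}\,ds=\frac{\pi\delta^2+o(1)}{4\eta}.
$$

### 3.2. Constraints that are polynomial in time

We say that a polynomial $S$ has a **double zero** at $z$ if $S(z)=0$ and $\nabla S(z)=0$. Suppose that a finite energy path is supported in a finite set $Z$ at time $t_0$, and that $S\in\mathcal P_k$ has a double zero at every point of $Z$. Then $|S|\le C\operatorname{dist}(\cdot,Z)^2$ on $\Omega$, and Lemma 2.3(b) gives
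$$
\langle F(t),S\rangle=o(|t-t_0|).
\tag{3}
$$
The next two theorems construct curves that violate (3).

**Theorem 3.4 (Failure of linear interpolation of moments).** *Let $n\ge2$ and $k\ge3$. On every $\Omega$ there are probability measures $\rho_0,\rho_1$ such that*
$$
F(t)=(1-t)\int H\,d\rho_0+t\int H\,d\rho_1
$$
*is a moment curve, but no finite energy path joins $\rho_0$ to $\rho_1$.*

*Proof.* Choose coordinates so that $\Omega$ contains a closed disc $D$ in the $(x_1,x_2)$-plane. Take $k$ lines $\{\ell_i=0\}$ in this plane, no two parallel and no three concurrent, whose set $Z$ of intersection points lies in the interior of $D$. The polynomial $S=\ell_1\cdots\ell_k$, viewed as a function on $\mathbb R^n$, has double zeros on $Z$.

Let $\rho_0$ be uniform on $Z$. Let $\rho_1$ have a positive density on $D$, chosen so that $\int S\,d\rho_1\ne0$. The moments of $\rho_1$ are interior to the planar cone $K_k(D)$.

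The same is true of $\rho_0$. Indeed, let $P(x_1,x_2)$ have degree at most $k$, be nonnegative on $D$, and satisfy $\int P\,d\rho_0=0$. Then $P$ has double zeros on $Z$. Each line contains $k-1$ points of $Z$, and $2(k-1)>k$, so each $\ell_i$ divides $P$. Thus $P$ is a constant multiple of $S$. Since $S$ changes sign in $D$, we get $P=0$.

It follows that $F(t)$ is representable on an open interval containing $[0,1]$. However, $\langle F(t),S\rangle=t\int S\,d\rho_1$ contradicts (3) at $t_0=0$. ∎

To obtain an obstructed curve, the moments themselves must force the path through a finitely supported measure. The curve must then leave the moment vector of that measure in a direction forbidden by (3), while staying in $K$ both forwards and backwards in time.

**Theorem 3.5 (Quadratic obstructions).** *Let $n\ge2$ and $k\ge3$, and assume one of the following:*

1. *$k<(n+1)(\lfloor k/2\rfloor-1)$;*
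2. *$k=3$, $n\ge9$ and $\Omega=B^n$.*

*Then there is an obstructed moment curve that is a polynomial of degree two in $t$.*

*Proof.* We first work under assumption 1.

*Step 1: the grid.* Put $m=\lfloor k/2\rfloor$ and $e=k+3-2m\in\{3,4\}$. The assumption reads $e\le(n-1)(m-1)$, and it implies $m\ge2$. Define
$$
(d_1,\dots,d_{n-1})=
\begin{cases}
(e) & \text{if } n=2,\\
(2,e-2,0,\dots,0) & \text{if } n\ge3,\ m\ge3,\\
(1,\dots,1,0,\dots,0)\ \text{with $e$ ones} & \text{if } m=2 .
\end{cases}
$$
In each case $\sum d_i=e$ and $d_i\le m-1$.

Write points of $\mathbb R^n$ as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $Y=\prod_i\{0,\dots,d_i\}$, and let $Y^+$ and $Y^-$ be its points of even and odd coordinate sum. Put
$$
G=\{0,\dots,m-1\}\times Y,\qquad Z=G\setminus(\{0\}\times Y^+).
$$
After an affine change of variables, $G$ lies in the interior of $\Omega$. We also define
$$
p(x)=\prod_{j=1}^{m-1}\Big(1-\frac xj\Big),\qquad q_i(y)=\prod_{j=0}^{d_i}(y_i-j),\qquad L_0=\sum_{z\in Z}H(z).
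$$

The polynomial $x^2p^2+\sum_iq_i^2$ has degree $2m\le k$ and zero set $G$. So every measure representing $L_0$ is supported in $G$. The Lagrange polynomials of $G$ have degree $m-1+e\le k$, so the weights are determined. Hence $\sum_{z\in Z}\delta_z$ is the only measure representing $L_0$.

*Step 2: a polynomial with double zeros on $Z$.* We first check that every function on $Y^-$ is the restriction of a polynomial of degree at most $e-2$. List the cases by the nonzero $d_i$.

- For $(3)$, $(4)$, $(2,1)$ and $(1,1,1)$, the set $Y^-$ is affinely independent.
- For $(2,2)$, it consists of four points of a plane, no three collinear, so degree two suffices.
- For $(1,1,1,1)$, use the variables $1-2y_i\in\{\pm1\}$. Their product is $-1$ on $Y^-$, so every multilinear monomial agrees there, up to sign, with one of degree at most two.

The monomials $y^\gamma$ with $\gamma_i\le d_i$ form a basis of the functions on $Y$, and all but one have degree at most $e-1$. Since $Y^+$ has at least two points, some polynomial $A(y)$ of degree at most $e-1$ vanishes on $Y^-$ and is nonzero at a point $y^*\in Y^+$.

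The derivative $\partial_iq_i$ does not vanish on $Y$. We can therefore choose polynomials $B_i(y)$ of degree at most $e-2$ such that
$$
B_i\,\partial_iq_i=-\partial_iA\quad\text{on }Y^- .
$$
Define
$$
S(x,y)=p(x)^2A(y)+p(x)\sum_iq_i(y)B_i(y).
$$
Both terms have degree at most $2m+e-3=k$.

At points of $G$ with $x\ge1$, the polynomials $p$ and $q_i$ all vanish, so $S$ has a double zero. At $(0,y)$ with $y\in Y^-$, both $A$ and the $q_i$ vanish, so $S=\partial_xS=0$. At the same points,
$$
\partial_{y_i}S=\partial_iA+B_i\,\partial_iq_i=0 .
$$
Thus $S$ has double zeros on all of $Z$. At $a=(0,y^*)$ we have $S(a)=A(y^*)\ne0$.

*Step 3: a relation among point evaluations.* Let $D$ be the divided difference in $x$ with a simple node at $0$ and double nodes at $1,\dots,m-1$. It has the form
$$
Df=b_0f(0)+\sum_{j=1}^{m-1}\big(b_jf(j)+\tilde b_jf'(j)\big),\qquad b_0\ne0,
$$
and it annihilates polynomials of degree less than $2m-2$. Let
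$$
\Delta f=\sum_{y\in Y}c_yf(y),\qquad c_y=\prod_i(-1)^{y_i}\binom{d_i}{y_i}.
$$
This mixed difference annihilates polynomials of degree less than $e$. Since $2m-2+e=k+1$, the functional $D\otimes\Delta$ vanishes on $\mathcal P_k$.

Consequently $\sum_{y\in Y^+}c_yH(0,y)$ is a linear combination of values and first derivatives of $H$ at points of $Z$. The coefficients $c_y$ with $y\in Y^+$ are all positive. We conclude that
$$
-H(a)=L_1+\sum_{z\in Z}\big(\alpha_zH(z)+\beta_z\cdot\nabla H(z)\big)
\tag{4}
$$
for some $L_1\in K$, $\alpha_z\in\mathbb R$ and $\beta_z\in\mathbb R^n$.

*Step 4: the curve.* For $s\ge0$, the vector $L_0+sH(a)$ lies in $K$. For small $s<0$, equation (4) and Taylor's formula give
$$
L_0+sH(a)=|s|L_1+\sum_{z\in Z}(1+|s|\alpha_z)\,H(z+|s|\beta_z)+R(s),\qquad |R(s)|\le Cs^2 .
$$
The terms preceding $R(s)$ lie in $K$. Since $K$ is a cone with nonempty interior, it contains the closed ball of radius $C$ about some vector $L_2$. Hence there is $s_0>0$ such that
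$$
F(t)=L_0+sH(a)+s^2L_2,\qquad s=s_0\big(t-\tfrac12\big),
$$
lies in $K$ for $t\in(-\frac12,\frac32)$.

By Step 1, every finite energy path for $F$ is supported in $Z$ at time $\frac12$. But $\langle F(t),S\rangle=sS(a)+O(s^2)$, which contradicts (3). This proves the theorem under assumption 1.

*Step 5: cubic moments.* Now assume 2. It is enough to treat $n=9$, since zero second moments in the remaining coordinates confine a measure to $B^9$. Identify $\mathbb R^9$ with the traceless symmetric $4\times4$ matrices, equipped with the Frobenius norm.

By Lagrange multipliers, a maximizer of $\operatorname{tr}X^3$ on $B^9$ has exactly two distinct eigenvalues. Comparing the three possible patterns of multiplicities shows that the maximum is $1/\sqrt3$. It is attained precisely on
$$
\mathcal V=\{V(u):u\in S^3\},\qquad V(u)=\tfrac2{\sqrt3}\big(uu^T-\tfrac14I\big),
$$
which is an embedded copy of $\mathbb{RP}^3$. The cubic polynomials on $\mathbb R^9$ pull back under $V$ to exactly the sextic forms in $u$.

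For $\xi\in\mathbb R^3$ and $P\in\mathcal P_3(\mathbb R^9)$, put
$$
\Phi(\xi)=V\Big(\frac{(1,\xi)}{\sqrt{1+|\xi|^2}}\Big),\qquad P^\flat(\xi)=(1+|\xi|^2)^3P(\Phi(\xi)).
$$
Then $P\mapsto P^\flat$ maps $\mathcal P_3(\mathbb R^9)$ onto $\mathcal P_6(\mathbb R^3)$.

Take $F,G,Z,S$ from Steps 1–4 with $(n,k)=(3,6)$, on a large ball in $\mathbb R^3$. Define $\tilde F$ by $\langle\tilde F(t),P\rangle=\langle F(t),P^\flat\rangle$. If $\sigma$ represents $F(t)$, then $\Phi_*((1+|\xi|^2)^3\sigma)$ represents $\tilde F(t)$. So $\tilde F$ is a quadratic moment curve on $B^9$. It annihilates $1/\sqrt3-\operatorname{tr}X^3$, so all its representing measures are supported in $\mathcal V$.

Writing $\xi=(x,y_1,y_2)$, choose $P$ with
$$
P^\flat=x^2p^2+q_1^2+(1+|\xi|^2)q_2^2 .
$$
The sextic part of $P^\flat$ is positive definite. Hence $P\ge0$ on $\mathcal V$, and its zero set there is $\Phi(G)$. Using the Lagrange polynomials as in Step 1, we see that every measure representing $\tilde F(\frac12)$ is supported in $\Phi(Z)$.

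Finally, choose $\tilde S$ with $\tilde S^\flat=S$. Since $\Phi$ is a chart of $\mathcal V$, we have $|\tilde S|\le C\operatorname{dist}(\cdot,\Phi(Z))^2$ on $\mathcal V$. For a finite energy path, Lemma 2.3(b) would give $\langle\tilde F(t),\tilde S\rangle=o(|s|)$. But this quantity equals $sS(a)+O(s^2)$. ∎

**Remark 3.6.** An affine moment curve is never obstructed. Choose $\sigma_-$ and $\sigma_+$ representing $F(-\eta)$ and $F(1+\eta)$ for small $\eta>0$, and interpolate linearly between them. On $[0,1]$ both interpolation weights are bounded away from zero, so their square roots are Lipschitz. This gives a particle lift.

On the ball, the pairs with $n\ge2$ and $k\ge3$ that Theorem 3.5 does not cover are:

- $k=3$ and $2\le n\le8$;
- $k=4$ and $n\in\{2,3\}$;
- $k=5$ and $n\in\{2,3,4\}$;
- $k\in\{6,7,9\}$ and $n=2$.

### 3.3. Dependence on the domain

**Theorem 3.7 (Perturbations of the ball).** *Let $n\ge2$. There are smooth strictly convex domains $\Omega$, arbitrarily $C^\infty$-close to $B^n$, on which there is an obstructed polynomial moment curve for every $k\ge2$.*

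*Proof.* Let
$$
\gamma(u)=\Big(\frac{1-u^2}{1+u^2},\frac{2u}{1+u^2},0,\dots,0\Big),\qquad U=\{0\}\cup\{\pm1/j:j\ge1\},\qquad\Gamma=\gamma(U).
$$
Choose a smooth function $f\ge0$ on $S^{n-1}$ whose zero set is the compact set $\Gamma$. For small $\eta>0$, the domain
$$
\Omega=\{r\theta:\theta\in S^{n-1},\ 0\le r\le1-\eta f(\theta)\}
$$
is smooth and strictly convex. It lies in $B^n$ and meets the unit sphere exactly in $\Gamma$.

For $P\in\mathcal P_k$, put $P^\flat(u)=(1+u^2)^kP(\gamma(u))$. The functions $u^j/(1+u^2)$ with $j=0,1,2$ are affine in $\gamma(u)$, so the polynomials $P^\flat$ are exactly those of degree at most $2k$. Define a polynomial curve by
$$
\langle F(t),P\rangle=\int_{-1}^1P^\flat(su)\,du,\qquad s=s_0\big(t-\tfrac12\big).
$$

We check that $F$ is a moment curve when $s_0$ is small. The Gauss–Legendre rule with $2k+1$ nodes has positive weights and is exact in degree $2k$. The weights solve an invertible Vandermonde system, so both properties can be retained under small perturbations of the nodes. Every point of $[-1,1]$ is within $O(|s|)$ of $s^{-1}U$. For small $s\neq0$ we may therefore take all nodes in $s^{-1}U$, which gives a measure on $\Gamma$ representing $F(t)$. For $s=0$ we have $F(t)=2H(\gamma(0))$.

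Suppose that a finite energy path exists. Since $F(t)$ annihilates $1-|x|^2$, each $\rho_t$ is supported in $\Gamma$. Write $\rho_t=\gamma_*((1+u^2)^k\nu_t)$. As $k\ge2$, the constraint gives
$$
\int u^2\,d\nu_t=\tfrac23s^2,\qquad\int u^4\,d\nu_t=\tfrac25s^4 .
$$
Thus $\rho_{1/2}$ is concentrated at $\gamma(0)$. For $t\ne\frac12$, Cauchy–Schwarz gives
$$
\rho_t(\Gamma\setminus\{\gamma(0)\})\ge\nu_t(U\setminus\{0\})\ge\frac{(2s^2/3)^2}{2s^4/5}=\frac{10}9 .
\tag{5}
$$

Now let $\Gamma'\subset\Gamma\setminus\{\gamma(0)\}$ be finite. Its points are isolated in $\Gamma$, so there is a smooth $\psi\ge0$ equal to $1$ near $\Gamma'$ and to $0$ near $\Gamma\setminus\Gamma'$. Lemma 2.3(a) with $C=\delta^{-2}$ yields
$$
\rho_t(\Gamma')\le\frac{|t-\frac12|}{4\delta^2}\int_0^1E .
$$
This bound is independent of $\Gamma'$, so it contradicts (5) as $t\to\frac12$. ∎

## 4. Existence of finite energy paths

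The following two theorems show that Proposition 3.1 and Theorem 3.2 cannot be improved in the ranges where the classification uses them.

**Theorem 4.1 (Existence for $C^{1,1}$ constraints).** *The class $C^{1,1}$ is sufficient if $k\le1$ and $\Omega$ is strictly convex, and also if $(n,k)=(1,2)$.*

**Theorem 4.2 (Existence for quasianalytic constraints).** *Let $\Omega=B^n$. Every quasianalytic Denjoy–Carleman class is sufficient if $n=1$ and $k$ is arbitrary, and also if $k=2$ and $n$ is arbitrary.*

By Lemma 2.5, both theorems are local in time. We fix a time in $[0,1]$, translate it to $0$, and fix a measure $\sigma$ representing $F(0)$. We must find a particle lift near $0$ that passes through $\sigma$.

### 4.1. Prescribing the measure in dimension one

On an interval, the next lemma shows that it is enough to construct any particle lift near $0$.

**Lemma 4.3.** *Let $\Omega=[0,1]$, and let $F$ be Lipschitz near $0$. Either $\sigma$ is the only measure representing $F(0)$, or there is a particle lift near $0$ passing through $\sigma$.*

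*Proof.* For small $(a,b)\in\mathcal P_k^2$, the points $x+x(1-x)b(x)$ lie in $[0,1]$. Define
$$
\Psi(a,b)=\int(1+a(x))^2\,H\big(x+x(1-x)b(x)\big)\,d\sigma(x).
$$
If $\Psi$ is a submersion at $0$, we compose a smooth local right inverse with $F$. This gives a particle lift through $\sigma$, indexed by $x\in[0,1]$.

Otherwise there is a nonzero $P\in\mathcal P_k$ such that
$$
\int\big(2aP+x(1-x)bP'\big)\,d\sigma=0\quad\text{for all }a,b\in\mathcal P_k .
$$
Take $a=P$ and $b=P'$. Then $P$ vanishes on $\operatorname{supp}\sigma$, with double zeros at the support points in $(0,1)$. Counting these points twice and the endpoints once, the support has size at most $k$.

Multiply the factors $(x-z)^2$ for the interior support points $z$, together with $x$ if $0$ is in the support and $1-x$ if $1$ is. The product lies in $\mathcal P_k$, is nonnegative on $[0,1]$, and vanishes exactly on $\operatorname{supp}\sigma$. Every measure representing $F(0)$ is therefore supported on these at most $k$ points. Lagrange interpolation determines its weights. ∎

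### 4.2. Constraints of class $C^{1,1}$

*Proof of Theorem 4.1.* After multiplying by a nonnegative cutoff equal to $1$ near $0$, we may assume that $F:\mathbb R\to K$ has a globally Lipschitz derivative. Glaeser's inequality states that a nonnegative $f\in C^{1,1}(\mathbb R)$ satisfies $(f')^2\le2\operatorname{Lip}(f')f$.

*The case $k=1$.* Write $F=(m,b)$, where $m$ is the mass, and let $R=\max_\Omega|x|$. Applying Glaeser's inequality to $m$ and to each $Rm+b_i$ gives $|F'|\le C\sqrt m$. We also have $|F|\le Cm$. Hence $z=F/\sqrt m$, extended by zero where $m=0$, is a Lipschitz curve in $\widehat\Omega$. This single particle lifts $F$. It passes through $\sigma$ if $\sigma$ is zero or a multiple of a Dirac mass.

Otherwise $m(0)>0$, and the barycenter $c=b/m$ is Lipschitz near $0$. By strict convexity, $c(0)$ is an interior point of $\Omega$. Index particles by $(\Omega,\sigma)$, and give the particle $x$ the amplitude $r(t)=\sqrt{m(t)/m(0)}$ and the position
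$$
(1-\lambda|t|)\,x+\lambda|t|\,c(0)+c(t)-c(0).
$$
For small $t\ne0$, this is a convex combination of $x$ and $c(0)+(c(t)-c(0))/(\lambda|t|)$. The latter point lies in $\Omega$ when $\lambda$ is large. The resulting measure has mass $m(t)$ and barycenter $c(t)$, as required.

*The case $k=0$.* Let $c$ be the barycenter of $\sigma$, or any point of $\Omega$ if $\sigma=0$. Apply the previous case to $(m,mc)$.

*The case $(n,k)=(1,2)$.* The moments are equivalent to the matrix $M(t)$ obtained by applying $F(t)$ to the entries of $(x,1-x)^T(x,1-x)$. This matrix is positive semidefinite and has nonnegative entries. For $M\ne0$,
$$
\sqrt M=\frac{M+\sqrt{\det M}\,I}{\sqrt{\operatorname{tr}M+2\sqrt{\det M}}},
$$
so $\sqrt M$ also has nonnegative entries.

The curve $\sqrt M$ is Lipschitz. We recall the argument of [Fre68, PS68]. Glaeser's inequality gives $|u^TM'u|\le C(u^TMu)^{1/2}$ for $|u|\le2$. Let $Q=\sqrt{M+\eta I}$ with $\eta>0$, and let $u,v$ be unit eigenvectors of $Q$ with eigenvalues $\alpha,\beta$. Polarization gives $|u^TM'v|\le C(\alpha+\beta)$. Since $QQ'+Q'Q=M'$, it follows that $|u^TQ'v|\le C$. Now let $\eta\to0$.

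To each column $(a,b)$ of $\sqrt M$ we associate the particle $(a+b,a)\in\widehat\Omega$. It contributes $(a,b)^T(a,b)$ to the moment matrix, so the two particles together lift $F$. Lemma 4.3 completes the proof. ∎

### 4.3. Quasianalytic constraints on an interval

*Proof of Theorem 4.2 for $n=1$.* Let $F_j\in\mathcal O$ be the moment of order $j$. We may assume that the germ $F_0$ is nonzero. By Lemma 2.7(a), $F_0=r^2$ with $r\in\mathcal O$.

For each $t$, choose a measure representing $F(t)$. Let $\nu_t$ be the even measure on $[-1,1]$ that is mapped to it by $y\mapsto y^2$. The moments of $\nu_t$ of order at most $2k+1$ are either zero or one of the $F_j(t)$, so they lie in $\mathcal O$.

For $1\le j\le k+1$, let $D_j\in\mathcal O$ be the Gram determinant of $1,y,\dots,y^{j-1}$ in $L^2(\nu_t)$, and put $D_0=1$. Let $N\le k+1$ be the largest index for which $D_N$ is a nonzero germ. Then $D_1,\dots,D_N$ are positive for small $t\ne0$.

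For $j<N$, the monic orthogonal polynomial of degree $j$ has coefficients in the fraction field of $\mathcal O$. Its squared norm is $D_{j+1}/D_j$, which is a square in that field by Lemma 2.7(a). We thus obtain orthonormal polynomials $p_0=1/r,\ p_1,\dots,p_{N-1}$ with coefficients in the fraction field. Define
$$
T_{ij}(t)=\int y\,p_ip_j\,d\nu_t,\qquad0\le i,j<N .
$$
These integrals involve only moments of order at most $2k+1$, so they also lie in the fraction field.

The matrix $T(t)$ is the compression of multiplication by $y$ to the polynomials of degree less than $N$. Hence $\|T(t)\|\le1$, and Lemma 2.7(b) shows that $T$ has entries in $\mathcal O$.

We claim that $T^j1=y^j$ in $L^2(\nu_t)$ for $j\le k$. This is clear if $N=k+1$. If $N\le k$, then $D_{N+1}=0$, so the polynomials of degree less than $N$ form a subspace invariant under multiplication by $y$. The claim follows in this case too.

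By Lemma 2.7(c), $T=O\operatorname{diag}(y_i)O^T$ with $O$ orthogonal over $\mathcal O$, $y_i\in\mathcal O$ and $|y_i|\le1$. Since $1=rp_0$, we obtain
$$
F_j=\|T^j1\|_{L^2(\nu_t)}^2=\sum_i(rO_{0i})^2\,(y_i^2)^j,\qquad0\le j\le k .
$$
By continuity, this also holds at $t=0$. The particles with amplitudes $rO_{0i}$ and positions $y_i^2\in[0,1]$ are smooth and lift $F$. Lemma 4.3 completes the proof. ∎

### 4.4. Quasianalytic constraints of degree two on the ball

We write $J=\operatorname{diag}(1,-1,\dots,-1)$ in any dimension and $J(z)=z^TJz$. For the ball, $\widehat\Omega=\{z:J(z)\ge0\}$. The following lemma plays the role of Lemma 4.3.

**Lemma 4.4.** *Let $d\ge2$, and let $\sigma$ be a finite positive measure with compact support $X\subset\mathbb R^n$. Let $w:X\to\mathbb R^d\setminus\{0\}$ be continuous, with*
$$
J(w(x))\ge0,\qquad w(x)^TJw(x')>0\quad\text{for }x\ne x' .
$$
*Let $\Lambda(t)$ be a smooth curve of symmetric matrices with $\operatorname{tr}J\Lambda(t)\ge0$, such that $\Lambda(0)=\int ww^T\,d\sigma$ is positive definite. Then for small $t$ there is a continuous $w(x,t)$, uniformly Lipschitz in $t$, such that*
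$$
w(x,0)=w(x),\qquad J(w(x,t))\ge0,\qquad\int w(x,t)w(x,t)^T\,d\sigma(x)=\Lambda(t).
$$

*Proof.* Let $\mathfrak g=\{cI+AJ:c\in\mathbb R,\ A^T=-A\}$. For $W=cI+AJ$ we have $J(e^Wz)=e^{2c}J(z)$. Put $D_a=\operatorname{diag}(e^a,1,\dots,1)$. For $W\in C(X,\mathfrak g)$ and $a\in\mathbb R$, define
$$
\Psi(W,a)=\int(D_ae^Ww)(D_ae^Ww)^T\,d\sigma .
$$

Suppose that a symmetric matrix $Q$ is orthogonal to the image of $\partial_W\Psi(0,0)$. Then $\int w^TQWw\,d\sigma=0$ for all $W$. Hence, at every point of $X$,
$$
w^TQw=0,\qquad(Qw)^TA(Jw)=0\quad\text{for all antisymmetric }A .
$$
The second condition means that $Qw(x)=\kappa(x)Jw(x)$ for a scalar $\kappa(x)$. The symmetry of $Q$ gives
$$
(\kappa(x)-\kappa(x'))\,w(x)^TJw(x')=0,
$$
so $\kappa$ is constant. The vectors $w(x)$ span $\mathbb R^d$, and therefore $Q=\kappa J$. Integrating the first condition gives $\kappa\operatorname{tr}J\Lambda(0)=0$.

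If $\operatorname{tr}J\Lambda(0)>0$, then $Q=0$ and $\partial_W\Psi(0,0)$ is onto. The inverse function theorem, applied on a suitable finite-dimensional subspace, gives a smooth curve $W_t$ with $W_0=0$ and $\Psi(W_t,0)=\Lambda(t)$. We take $w(\cdot,t)=e^{W_t}w$.

If $\operatorname{tr}J\Lambda(0)=0$, then $J(w)=0$ on $X$. Since
$$
\partial_a\operatorname{tr}J\Psi(0,0)=2\int w_1^2\,d\sigma>0,
$$
the full differential of $\Psi$ is onto. We obtain a smooth curve $(W_t,a_t)$ through $(0,0)$ with $\Psi(W_t,a_t)=\Lambda(t)$, and take $w(\cdot,t)=D_{a_t}e^{W_t}w$. Then
$$
J(w(\cdot,t))=(e^{2a_t}-1)\,(e^{W_t}w)_1^2 .
$$
The integral of this function is $\operatorname{tr}J\Lambda(t)\ge0$. Thus $a_t\ge0$, and $J(w(x,t))\ge0$ for all $x$. ∎

*Proof of Theorem 4.2 for $k=2$.* Let $\hat x$ be the column vector $(1,x)$, and let $M(t)$ be the result of applying $F(t)$ to the entries of $\hat x\hat x^T$. Then $M(t)$ is positive semidefinite, and
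$$
h(t):=\operatorname{tr}JM(t)=\langle F(t),1-|x|^2\rangle\ge0 .
$$
A family of particles lifts $F$ exactly when $J(z_\theta)\ge0$ and $\int z_\theta z_\theta^T\,d\pi=M$.

*Step 1: one lift.* By Lemma 2.7(c) and (a), $M=BB^T$ for a square matrix $B$ over $\mathcal O$. Apply (c) to $B^TJB$ and multiply $B$ on the right by the resulting orthogonal matrix. The columns $b_1,\dots,b_{n+1}$ then satisfy
$$
M=\sum_jb_jb_j^T,\qquad b_i^TJb_j=0\quad(i\ne j).
$$
Put $\lambda_j=J(b_j)$, so that $\sum_j\lambda_j=h$.

Let $\epsilon_j$ be independent uniform signs. The curve $z=\sum_j\epsilon_jb_j$ satisfies $J(z)=h\ge0$, and the average of $zz^T$ over the signs is $M$. This is a particle lift. If $M(0)$ has rank at most one, its representing measure is unique, being zero or a multiple of a Dirac mass. In that case the lift passes through $\sigma$.

*Step 2: a lift through $\sigma$.* Suppose that $M(0)$ has rank $d\ge2$. Its range $V$ is spanned by the vectors $\hat x$ with $x\in\operatorname{supp}\sigma$. The midpoint of two distinct points of the ball is interior, so $V$ contains a vector with $J>0$. Therefore $J$ is nondegenerate on $V$, with signature $(1,d-1)$.

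The vectors $b_j(0)$ span $V$ and are pairwise $J$-orthogonal. If $\lambda_j(0)=0$, then $b_j(0)$ is $J$-orthogonal to all of $V$, and so it vanishes. After reordering, $b_1(0),\dots,b_d(0)$ form a basis of $V$, and
$$
\lambda_1(0)>0,\qquad\lambda_j(0)<0\quad(2\le j\le d),\qquad b_j(0)=0\quad(j>d).
$$
For $x\in\operatorname{supp}\sigma$, write $\hat x=\sum_{j\le d}u_j(x)b_j(0)$. Comparing the two expressions for $M(0)$ gives $\int uu^T\,d\sigma=I_d$.

For $j\le d$, put
$$
\mu_j=\lambda_j+\frac1d\sum_{i>d}\lambda_i .
$$
Then $\mu_j(0)=\lambda_j(0)$ and $\sum_{j\le d}\mu_j=h$. We apply Lemma 4.4 with
$$
w_j(x)=|\mu_j(0)|^{1/2}u_j(x),\qquad\Lambda(t)=\operatorname{diag}(|\mu_j(t)|).
$$
Its hypotheses hold because $w(x)^TJw(x')=1-x\cdot x'$ and $\operatorname{tr}J\Lambda=h$ near $t=0$. Setting $u_j(x,t)=|\mu_j(t)|^{-1/2}w_j(x,t)$, we obtain
$$
u(x,0)=u(x),\qquad\int u(x,t)u(x,t)^T\,d\sigma=I_d,\qquad\sum_{j\le d}\mu_j(t)\,u_j(x,t)^2\ge0 .
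$$

Now index particles by $x$, distributed according to $\sigma$, and by independent uniform signs $\epsilon_j$ for $j>d$. Define
$$
z(t)=\sum_{j\le d}u_j(x,t)\,b_j(t)+\frac{|u(x,t)|}{\sqrt d}\sum_{j>d}\epsilon_jb_j(t).
$$
These curves are uniformly Lipschitz, and $z(0)=\hat x$. By $J$-orthogonality,
$$
J(z)=\sum_{j\le d}\lambda_ju_j^2+\frac{|u|^2}d\sum_{j>d}\lambda_j=\sum_{j\le d}\mu_ju_j^2\ge0 .
$$
Averaging over the signs removes the mixed terms of $zz^T$, and $\int|u|^2\,d\sigma=d$. The integral of $zz^T$ is therefore $\sum_jb_jb_j^T=M$. This is a particle lift through $\sigma$. ∎

### 4.5. The classification

**Theorem 4.5 (Classification on the ball).** *Let $\Omega=B^n$, $n\ge1$ and $k\ge0$.*

1. *If $k\le1$ or $(n,k)=(1,2)$, then $C^{1,1}$ is sufficient, and $\bigcap_{\alpha<1}C^{1,\alpha}$ contains an obstructed moment curve.*
2. *If $n=1$ and $k\ge3$, or $n\ge2$ and $k=2$, then every quasianalytic Denjoy–Carleman class is sufficient, and every other Denjoy–Carleman class contains an obstructed moment curve.*
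3. *If $n\ge2$ and $k\ge3$, then the class of affine functions of $t$ is not sufficient.*

*For a moment curve in a sufficient class, problem (1) has a minimizer of finite energy between any two measures representing $F(0)$ and $F(1)$.*

*Proof.* Part 1 follows from Theorem 4.1 and Proposition 3.1. Part 2 follows from Theorems 4.2 and 3.2. Part 3 is Theorem 3.4. The last statement follows from [BCNN24, Theorem 4.3]. ∎

Theorems 3.7, 4.1 and 4.2 also answer the question for all smooth strictly convex domains at once. Real analytic constraints are sufficient on every such domain in $\mathbb R^n$ if and only if $n=1$ or $k\le1$.
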